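# Simultaneous weak convergence of many strongly mixing empirical measures, with application to subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Politis, Romano and Wolf showed that the empirical measure of a tight, strongly mixing array in a metric space approaches its marginal law, and deduced the consistency of subsampling in function spaces. We ask how many such measures converge simultaneously. Take $p_n$ stationary sequences of length $n$, with uniformly tight marginals and joint strong mixing coefficients at most $a(i)\to0$. Without a rate of mixing, $p_n$ may be any power of $n$. For regular rates, which include the polynomial and logarithmic rates but not the exponential ones, the critical value of $\log p_n$ is asymptotic to $\sum_{2^j\le n}\log(1/a(2^j))$. For $a(i)=i^{-\gamma}$ this is $\gamma(\log n)^2/(2\log2)$, whereas a union bound stops at $\gamma\log n$. We obtain corresponding sharp results for subsampling. In particular, suppose that the series is strongly mixing, the root has a separable weak limit, and the ratio of normalizing constants vanishes uniformly. Then subsampling is consistent uniformly over the block sizes between $l_n\to\infty$ and $n^{1-\delta}$. The upper limit cannot in general be raised to $n^{1-o(1)}$.

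*AMS classification:* 60B10; 60E15; 62G09

*Keywords:* Block size; Empirical measure; Maximal inequality; Strong mixing; Subsampling

## 1. Introduction

Let $X_1,\ldots,X_n$ be observations from a stationary, strongly mixing time series. Subsampling (Politis and Romano, 1994) estimates the law of a statistic by its empirical distribution over blocks of size $b$. Politis et al. (1999) justified the method for a parameter in a possibly nonseparable normed space, by means of a weak convergence theorem for dependent empirical measures. Their results concern one parameter and one nonrandom block size. When many parameters are examined, or many block sizes are compared, a large number of empirical measures must be accurate at the same time.

The usual way to achieve this is to add up tail probabilities. If the mixing coefficients are of order $i^{-\gamma}$, the Fuk–Nagaev inequality (Rio, 2017, Chapter 6) bounds the probability of a fixed deviation of one bounded average by $O(n^{-\gamma})$. This accommodates $o(n^\gamma)$ measures. Under a logarithmic rate the same method accommodates a power of $\log n$, and without a rate it guarantees no particular growth.

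We show that far more is true when the mixing condition is imposed on all the sequences jointly, as it automatically is for statistics computed from one series. Every power of $n$ is then admissible, however slow the mixing. Under the rate $i^{-\gamma}$ one may take $\exp\{c(\log n)^2\}$ measures for every $c<\gamma/(2\log 2)$, and in general for no $c>\gamma/(2\log2)$.

Section 2 contains the main theorem, which includes Theorem 2.1 of Politis et al. (1999). Section 3 applies it to subsampling and extends their Theorem 3.1. In Section 4 we construct time series which show that the bounds are sharp. Section 5 treats the empirical and spectral processes of a panel of time series.

## 2. The main theorem

Let $(S,d)$ be a metric space with a $\sigma$-field containing the closed balls. Write $\boldsymbol L$ for the class of measurable 1-Lipschitz functions bounded by one, and put

$$\rho_L(P,P')=\sup_{f\in\boldsymbol L}|Pf-P'f|.$$

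Convergence in probability is understood in outer probability where necessary. As in Dudley (1969), the size of a law is measured by covering most of its mass: $N(P,\varepsilon)$ is the least number of closed balls of radius $\varepsilon$ whose union has $P$-measure at least $1-\varepsilon$. The strong mixing coefficients of a finite or infinite sequence $(Y_t)$ are

$$\alpha(i)=\sup_s\,\sup\{|\mathrm{pr}(A\cap B)-\mathrm{pr}(A)\mathrm{pr}(B)|:\ A\in\sigma(Y_t,t\le s),\ B\in\sigma(Y_t,t\ge s+i)\}.$$

Consider an array of vectors $Y_{n,t}=(Y_{n,t,1},\ldots,Y_{n,t,p_n})$, $1\le t\le m_n$, with $S$-valued components. Let $\alpha_n(\cdot)$ be the mixing coefficients of the $n$th row of vectors. Let $\hat P_{n,k}$ be the empirical measure of the $k$th components, and let $P_{n,k}=E\hat P_{n,k}$. For a stationary row, $P_{n,k}$ is the marginal law.

**Assumption M.** There are nonempty sets $G_n$ of consecutive nonnegative integers, and numbers $r_{n,j}\ge0$, such that $2^j\le m_n$ and $\alpha_n(2^j)\le e^{-r_{n,j}}$ for $j\in G_n$. The sum $\Lambda_n=\sum_{j\in G_n}r_{n,j}$ satisfies

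$$\frac{\Lambda_n}{|G_n|}\to\infty,\qquad \frac{\log\Lambda_n}{\Lambda_n}\max_{j\in G_n}r_{n,j}\to0.$$

The first requirement says that the geometric mean of the bounds tends to zero. The second says that no few terms dominate the sum.

Varadarajan (1958) treated a single i.i.d. sequence, and Beran et al. (1987) and Bickel and Millar (1992) treated arrays with i.i.d. rows. Politis et al. (1999) allowed strongly mixing rows. Quantitative bounds for one empirical measure under strong mixing appear in Bobkov and Ledoux (2021) and Borda (2023). The next theorem controls many measures at once.

**Theorem 2.1.** *Let Assumption M hold. Suppose that $\max_{k\le p_n}N(P_{n,k},\varepsilon)=o(\Lambda_n)$ for every $\varepsilon>0$, and that*

$$\limsup_{n\to\infty}\frac{\log p_n}{\Lambda_n}<1.$$

*Then $\max_{k\le p_n}\rho_L(\hat P_{n,k},P_{n,k})\to0$ in probability.*

Call $a(x)=e^{-r(x)}$, $x\ge1$, a *regular rate* if $r$ is nonnegative, nondecreasing and unbounded, and $r(x)/(\log x)^A$ is eventually nonincreasing for some $A>0$. For such a rate define

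$$\Lambda(b,n)=\frac1{\log2}\int_b^n\frac{r(x)}x\,\mathrm dx .$$

By monotonicity, this differs from $\sum_{b\le2^j\le n}r(2^j)$ by $O(r(n))$. The function $r$ is slowly varying, and $r(\sqrt n)\ge2^{-A}r(n)$ for large $n$. Hence, for fixed $\delta\in(0,1)$,

$$\Lambda(b,n)\asymp r(n)\log n\quad\text{uniformly in }1\le b\le n^{1-\delta},\qquad r(n)=O((\log n)^A).\tag{2.1}$$

**Corollary 2.1.** *Let $m_n=n$ and $\alpha_n(i)\le a(i)$ for all $n$ and $i$, where $a(i)\downarrow0$. Suppose that $\max_kN(P_{n,k},\varepsilon)=O(1)$ for each $\varepsilon>0$. The conclusion of Theorem 2.1 holds if either*

(i) *$p_n\le n^C$ for some constant $C$; or*

(ii) *$a$ is regular and $\limsup\log p_n/\Lambda(1,n)<1$.*

**Remark 2.1.** Theorem 2.1 of Politis et al. (1999) is a special case of Theorem 2.1 with $p_n=1$. Their tightness condition gives $N(P_n,\varepsilon)=O(1)$. They also assume that $m_n\to\infty$ and $e_n=m_n^{-1}\sum_{i\le m_n}\alpha_n(i)\to0$. By monotonicity, $\alpha_n(i)\le e_nm_n/i$. Choose integers $h_n\to\infty$ so slowly that $2^{h_n}\le m_n$ and $2^{h_n}e_n\le e^{-h_n}$. Assumption M then holds with $r_{n,j}=h_n$ and with $G_n$ the $h_n$ largest integers $j$ such that $2^j\le m_n$.

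**Remark 2.2.** Let $0\le\beta<1$. If $a(x)$ is a constant multiple of $x^{-\gamma}$ for large $x$, then

$$\Lambda(n^\beta,n)\sim\frac{\gamma(1-\beta^2)}{2\log2}(\log n)^2.$$

If it is a constant multiple of $(\log x)^{-\gamma}$, then $\Lambda(n^\beta,n)\sim\gamma(1-\beta)\log n\,\log\log n/\log2$.

**Remark 2.3.** Stronger dependence conditions are known to allow large families. Under $\rho$-mixing, the moment inequalities of Shao (1995) allow every power of $n$. Under $\beta$-mixing, coupling with independent blocks allows $\log p_n=o(n)$; see Nobel and Dembo (1993), Yu (1994), and Deb and Mukherjee (2024). Neither tool is available under strong mixing alone, and Section 4 shows that the second conclusion is then false. For stretched exponential strong mixing rates, which are not regular in our sense, one has the Bernstein inequality of Merlevède et al. (2011).

The proof rests on the following maximal inequality.

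**Proposition 2.1.** *Let $\xi_1,\ldots,\xi_m$ be mean zero random vectors in $[-1,1]^p$ with mixing coefficients $\alpha(\cdot)$. Let $g,J,K$ be positive integers with $K$ even, and let $0<u\le1$. Suppose that $r_0,\ldots,r_{J-1}\ge0$ satisfy $\alpha(2^jg)\le e^{-r_j}$, that $K\ge\max\{J,\,16u^{-2}\max_jr_j\}$, and that*

$$\Delta=\sum_{j=0}^{J-1}r_j-\log p-J\log3>0.$$

*Then*

$$E\max_{k\le p}\frac1m\sum_{t=1}^m\xi_t(k)\le u+\frac{2J\log(29/u)}{\Delta}+\exp\Big(-\frac{\Delta^2}{8\sum_jr_j^2}\Big)+\frac J{2K}+\frac{2^{J+1}Kg}m.\tag{2.2}$$

We shall use the covariance inequality of Dehling and Philipp (1982, Lemma 2.2), which also follows from Grothendieck's inequality. If $U$ and $V$ take values in the unit ball of a Euclidean space of any dimension, and $\alpha$ is the mixing coefficient between $\sigma(U)$ and $\sigma(V)$, then

$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le10\alpha.\tag{2.3}$$

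In dimension one the classical constant is 4.

Doubling of blocks is familiar from work on $\rho$-mixing (Ibragimov, 1975), and Cantor-like blocks are used by Merlevède et al. (2011). We combine these devices with data-dependent weights on the coordinates, to which (2.3) is applied once at each scale. The use of a random branch in a binary tree resembles that in Filmus et al. (2023).

**Proof of Proposition 2.1.**

*Step 1: a tree of blocks.* A node of level 0 is a set of $Kg$ consecutive integers. A node of level $j+1$ is the union $I=I'\cup I''$ of two nodes of level $j$, its children, with exactly $2^jg$ integers between $\max I'$ and $\min I''$. By induction, a node of level $j$ has $K2^jg$ elements and spans $(K+j/2)2^jg$ integers. Put

$$\mu_I(k)=|I|^{-1}\sum_{t\in I}\xi_t(k).$$

Place as many nodes of level $J$ as possible side by side in $\{1,\ldots,m\}$. The fraction of indices left uncovered is at most the sum of the last two terms in (2.2). It therefore suffices to bound $E\max_k\mu_{I_J}(k)$ by the first three terms, for a fixed node $I_J$ of level $J$. From now on we consider only $I_J$ and its descendants.

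*Step 2: one coordinate.* We claim that, for a node $I$ of level $j<J$ and every $k$,

$$\mathrm{pr}\{\mu_I(k)>u\}\le18e^{-r_j}/u.\tag{2.4}$$

Divide $I$, in increasing order, into $K$ groups of $2^jg$ elements. Let $Z_1,\ldots,Z_{K/2}$ be the averages of $\xi_t(k)$ over the odd-numbered groups, and put $Z_i'=E(Z_i\mid Z_1,\ldots,Z_{i-1})$. These groups are more than $2^jg$ apart, so

$$E|Z_i'|=\mathrm{cov}(\operatorname{sign}Z_i',Z_i)\le4e^{-r_j}.$$

By Markov's inequality, the average of the $Z_i'$ exceeds $u/2$ with probability at most $8e^{-r_j}/u$. Each martingale difference $Z_i-Z_i'$ lies in a predictable interval of length 2. By the Azuma–Hoeffding inequality, their average exceeds $u/2$ with probability at most $\exp(-Ku^2/16)\le e^{-r_j}$. The same bounds hold for the even-numbered groups, and (2.4) follows.

*Step 3: weights.* For a node of level 0, set $w_I(k)=p^{-1}1\{\mu_I(k)>u\}$. For a node $I=I'\cup I''$ of level $j+1$, set

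$$c_I=\sum_k\sqrt{w_{I'}(k)w_{I''}(k)},\qquad s_I=\min\{r_j,\log(1/c_I)\},$$

with $\log(1/0)=\infty$, and

$$w_I(k)=\tfrac13\,1\{\mu_I(k)>u\}\max\Big\{w_{I'}(k),\ w_{I''}(k),\ e^{s_I}\sqrt{w_{I'}(k)w_{I''}(k)}\Big\}.\tag{2.5}$$

Since $e^{s_I}c_I\le1$, induction gives $\sum_kw_I(k)\le1$. Consequently $c_I\le1$ and $0\le s_I\le r_j$. The vector $w_I$ is a function of $(\xi_t)_{t\in I}$.

Let $U=(\sqrt{w_{I'}(k)})_k$ and $V=(\sqrt{w_{I''}(k)})_k$. Both lie in the Euclidean unit ball. By the Cauchy–Schwarz inequality and (2.4),

$$\|EU\|^2\le\sum_k\mathrm{pr}\{\mu_{I'}(k)>u\}\,Ew_{I'}(k)\le18e^{-r_j}/u,$$

and likewise for $V$. The children are more than $2^jg$ apart, so (2.3) yields $Ec_I=E\langle U,V\rangle\le28e^{-r_j}/u$. By Jensen's inequality,

$$E(r_j-s_I)\le E\log(1+e^{r_j}c_I)\le\log(29/u).\tag{2.6}$$

*Step 4: a random branch.* Hold the data fixed. Choose a branch $I_J\supset I_{J-1}\supset\cdots\supset I_0$ using independent fair signs $\epsilon_{J-1},\ldots,\epsilon_0$: the node $I_j$ is the left child of $I_{j+1}$ if $\epsilon_j=1$, and the right child otherwise. Write $P^\circ$ and $E^\circ$ for probability and expectation over the signs. The variable

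$$T=\sum_{j=0}^{J-1}(r_j-s_{I_{j+1}})\ge0$$

does not involve a choice of coordinate, and $EE^\circ T\le J\log(29/u)$ by (2.6).

Now fix $k$, and let $H_k$ be the event that $\mu_{I_j}(k)>u$ for all $0\le j\le J$. The sequence $\mu_{I_J}(k),\ldots,\mu_{I_0}(k)$ is a $P^\circ$-martingale bounded above by one. Stopping it at its first value not exceeding $u$, if there is one, gives

$$\mu_{I_J}(k)\le u+P^\circ(H_k).\tag{2.7}$$

Consider a node $I$ of positive level with $w_I(k)>0$. Put $y=\log(3w_I(k))$, $y'=\log w_{I'}(k)$ and $y''=\log w_{I''}(k)$, allowing the value $-\infty$ for the last two. By (2.5), $\max(y',y'')\le y$ and $y'+y''\le2(y-s_I)$. Hence there is $x_I\in[-s_I,s_I]$ such that

$$y'\le y-s_I+x_I,\qquad y''\le y-s_I-x_I.\tag{2.8}$$

Indeed, if $y'\ge y''$ we may take $x_I=\max(y'-y+s_I,0)$, and the other case is symmetric. Put $x_I=0$ when $w_I(k)=0$. Then

$$M_k=\sum_{j=0}^{J-1}\epsilon_jx_{I_{j+1}}$$

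is a sum of $P^\circ$-martingale differences, taken in decreasing order of $j$, and the $j$th term is at most $r_j$ in absolute value.

On $H_k$ we have $w_{I_0}(k)=1/p$, and by (2.5) the $k$th weight is positive along the whole branch. Adding (2.8) along the branch and using $w_{I_J}(k)\le1$, we obtain

$$-\log p\le J\log3-\sum_{j=0}^{J-1}s_{I_{j+1}}+M_k.$$

This says that $T+M_k\ge\Delta$ on $H_k$. The Markov and Azuma–Hoeffding inequalities now give

$$P^\circ(H_k)\le\frac{2E^\circ T}\Delta+\exp\Big(-\frac{\Delta^2}{8\sum_jr_j^2}\Big).$$

The right side is the same for every $k$. Substitute it in (2.7), maximize over $k$, and take the expectation over the data. $\square$

**Proof of Theorem 2.1.** Fix $\varepsilon\in(0,1)$ and put $N_n=\max_kN(P_{n,k},\varepsilon)$. For each $k$, partition $S$ into at most $N_n$ measurable cells, each contained in a ball of radius $\varepsilon$, and one further cell $A_k$ with $P_{n,k}(A_k)\le\varepsilon$. Let $D_n\ge0$ be the maximum of $(\hat P_{n,k}-P_{n,k})(B)$ over all $k$ and all unions $B$ of cells of the $k$th partition.

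Given $f\in\boldsymbol L$, let $\tilde f$ vanish on $A_k$ and equal, on each other cell, the value of $f$ at the center of the corresponding ball. Then $|f-\tilde f|\le\varepsilon+1_{A_k}$ and $|(\hat P_{n,k}-P_{n,k})\tilde f|\le2D_n$. Hence

$$\max_k\rho_L(\hat P_{n,k},P_{n,k})\le4\varepsilon+3D_n.$$

Since $D_n$ is measurable, it remains to show that $ED_n\to0$.

The variable $D_n$ is a maximum of $p\le p_n2^{N_n+1}$ averages of centered indicators. Fix $u\in(0,1]$, let $r_n^*=\max_jr_{n,j}$ and $c=\lceil2\log_2\Lambda_n\rceil$, and apply Proposition 2.1 with

$$m=m_n,\quad g=2^{\min G_n},\quad K=2^c,\quad J=|G_n|-2c,\quad r_j=r_{n,\,j+\min G_n}.$$

By Assumption M, $cr_n^*=o(\Lambda_n)$. Since $\Lambda_n\le|G_n|r_n^*$, this gives $c=o(|G_n|)$, so $J\ge1$ eventually. Also $J=o(\Lambda_n)$ and $K\ge\Lambda_n^2$, so the condition on $K$ eventually holds.

We have $\sum_jr_j\ge\Lambda_n-2cr_n^*$ and $\log p\le\log p_n+o(\Lambda_n)$. Thus $\Delta\ge\eta\Lambda_n$ for some $\eta>0$ and all large $n$. Finally,

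$$\sum_jr_j^2\le r_n^*\Lambda_n=o(\Lambda_n^2),\qquad 2^{J+1}Kg=2^{\max G_n+2-c}\le4m_n/K.$$

Every term on the right of (2.2) except $u$ therefore tends to zero. As $u$ is arbitrary, $ED_n\to0$. $\square$

**Proof of Corollary 2.1.** For (i), take $G_n=\{j:\sqrt n\le2^j\le n\}$ and $r_{n,j}=\min\{\log n,\,-\log a(\lfloor\sqrt n\rfloor)\}$ for large $n$. Assumption M holds, and $\Lambda_n/\log n\to\infty$. For (ii), take $G_n=\{j:1\le2^j\le n\}$ and $r_{n,j}=r(2^j)$. By (2.1), Assumption M holds and $\Lambda_n\sim\Lambda(1,n)$. $\square$

## 3. A simultaneous theorem on subsampling

Let $(X_t)$ be a stationary series with values in a measurable space and mixing coefficients $\alpha_X(\cdot)$. Let $S$ be a normed space, and let $\theta_1,\theta_2,\ldots\in S$ be parameters of the series. Write $\hat\theta_{b,k,t}$ for a given estimator of $\theta_k$ evaluated at $X_t,\ldots,X_{t+b-1}$. With normalizing constants $\tau_b>0$, the roots are

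$$R_{b,k,t}=\tau_b(\hat\theta_{b,k,t}-\theta_k).$$

They are assumed measurable, and $J_{b,k}$ denotes the law of $R_{b,k,t}$. Our aim is to estimate the laws $J_{n,k}$.

**Assumption A.** There are laws $J_k$ such that $\sup_k\rho_L(J_{b,k},J_k)\to0$ as $b\to\infty$. Moreover, $\sup_kN(J_k,\varepsilon)<\infty$ for every $\varepsilon>0$, and $\sup_kJ_k\{\|x\|>M\}\to0$ as $M\to\infty$.

For a single parameter this follows from Assumption A of Politis et al. (1999), because $\rho_L$ metrizes weak convergence to a separable limit (Pollard, 1984, Chapter IV; van der Vaart and Wellner, 1996, Section 1.12).

We begin with $L_{n,b,k}$, the empirical measure of $R_{b,k,t}$ for $1\le t\le n-b+1$.

**Proposition 3.1.** *Let Assumption A hold. Let $\mathcal K_n$ be a nonempty finite set of pairs $(b,k)$ with $l_n\le b\le u_n$, where the integers $l_n,u_n$ satisfy $l_n\to\infty$ and $u_n/n\to0$. Suppose that either*

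(i) *$\alpha_X(i)\to0$ and $|\mathcal K_n|\le(n/u_n)^C$ for some constant $C$; or*

(ii) *$\alpha_X\le a$ for a regular rate $a$, $u_n\le n^{1-\delta}$ eventually for some $\delta>0$, and $\limsup\log|\mathcal K_n|/\Lambda(u_n,n)<1$.*

*Then $\max_{(b,k)\in\mathcal K_n}\rho_L(L_{n,b,k},J_{n,k})\to0$ in probability.*

**Proof.** We apply Theorem 2.1 to $Y_{n,t}=(R_{b,k,t})_{(b,k)\in\mathcal K_n}$ for $t\le m_n=n-u_n+1$.

First consider the covering numbers. Let $0<\varepsilon<1$, and let $F_k$ be the set of centers in a cover attaining $N(J_k,\varepsilon^2/4)$. The function $f_k=\min\{d(\cdot,F_k),1\}$ belongs to $\boldsymbol L$, and $J_kf_k\le\varepsilon^2/2$. For large $b$ we therefore have $J_{b,k}f_k\le\varepsilon^2$ for all $k$. By Markov's inequality, $N(J_{b,k},\varepsilon)\le|F_k|$, which is bounded in $k$.

Next let $G_n=\{j:2u_n\le2^j\le m_n\}$, so that $|G_n|\sim\log_2(n/u_n)\to\infty$. For $j\in G_n$,

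$$\alpha_n(2^j)\le\alpha_X(2^j-u_n+1)\le\alpha_X(2^{j-1})\le\alpha_X(u_n).$$

In case (i), take $r_{n,j}=\min\{|G_n|,-\log\alpha_X(u_n)\}$. Assumption M holds, and $\log|\mathcal K_n|=O(|G_n|)=o(\Lambda_n)$. In case (ii), take $r_{n,j}=r(2^{j-1})$. Then $\Lambda_n=\Lambda(u_n,n)+O(r(n))\sim\Lambda(u_n,n)$, and Assumption M follows from (2.1).

In both cases the empirical measures of the first $m_n$ roots approach the laws $J_{b,k}$ uniformly over $\mathcal K_n$, in probability. They are within $2u_n/m_n$ of the measures $L_{n,b,k}$. Finally, $\rho_L(J_{b,k},J_{n,k})\to0$ uniformly over $\mathcal K_n$ by Assumption A. $\square$

The subsampling distribution $\hat J_{n,b,k}$ is obtained from $L_{n,b,k}$ by replacing $\theta_k$ with an estimate $\tilde\theta_{n,k}$. For one parameter the full-sample estimator will do. For many parameters, Assumption A does not prevent a few full-sample estimators from being very inaccurate, so we use the metric median of Nemirovsky and Yudin (1983); see also Hsu and Sabato (2016). A *median* of a finite list of points is a member of the list that minimizes the radius of the smallest closed ball, centered at that member, which contains more than half of the list.

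**Theorem 3.1.** *In addition to the assumptions of Proposition 3.1, suppose that either*

(a) *only $k=1$ occurs in $\mathcal K_n$, $\tilde\theta_{n,1}=\hat\theta_{n,1,1}$, and $\max_{\mathcal K_n}\tau_b/\tau_n\to0$; or*

(b) *$\tilde\theta_{n,k}$ is a median of $\hat\theta_{u_n,k,t}$, $1\le t\le n-u_n+1$, and $\max_{\mathcal K_n}\tau_b/\tau_{u_n}\to0$.*

*Then $\max_{(b,k)\in\mathcal K_n}\rho_L(\hat J_{n,b,k},J_{n,k})\to0$ in probability.*

**Proof.** The measure $\hat J_{n,b,k}$ is a translate of $L_{n,b,k}$, so

$$\rho_L(\hat J_{n,b,k},L_{n,b,k})\le\tau_b\|\tilde\theta_{n,k}-\theta_k\|.\tag{3.1}$$

Let $f_M(x)=\min\{(\|x\|-M)_+,1\}$, which belongs to $\boldsymbol L$. In case (a), Assumption A applied to $f_M$ shows that $\tau_n\|\tilde\theta_{n,1}-\theta_1\|$ is bounded in probability. Hence (3.1) tends to zero uniformly, in probability.

In case (b), choose $M$ with $\sup_kJ_kf_M\le1/4$, and put $e_n=(M+1)/\tau_{u_n}$. Apply Proposition 3.1 to the pairs $(u_n,k)$ with $k$ occurring in $\mathcal K_n$. With probability tending to one, $L_{n,u_n,k}f_M<1/2$ for all these $k$. On this event, more than half of the estimates $\hat\theta_{u_n,k,t}$ lie within $e_n$ of $\theta_k$. The ball defining the median then has radius at most $2e_n$ and contains one of these estimates. Thus $\|\tilde\theta_{n,k}-\theta_k\|\le3e_n$ for all these $k$, and (3.1) again tends to zero uniformly. $\square$

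Theorem 3.1 of Politis et al. (1999) is the case $|\mathcal K_n|=1$ of (i) and (a). For one statistic and one block size, Bai and Taqqu (2017) and Betken and Wendler (2018) have extended subsampling in another direction, to long memory models. Data-dependent block sizes are considered in Politis et al. (2001). Summing tail bounds over the candidate sizes ties their number to the rate of mixing, whereas the following result needs no rate.

**Corollary 3.1.** *Let $(X_t)$ be stationary and strongly mixing, and suppose that $J_{n,1}$ converges weakly to a law concentrated on a separable set. Let $l_n\to\infty$, $l_n\le u_n\le n^{1-\delta}$ for some $\delta>0$, and $\max_{l_n\le b\le u_n}\tau_b/\tau_n\to0$. Then, with centering at the full-sample estimator,*

$$\max_{l_n\le b\le u_n}\rho_L(\hat J_{n,b,1},J_{n,1})\to0$$

*in probability. In particular, any data-dependent block size in $[l_n,u_n]$ gives a consistent approximation.*

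**Proof.** There are at most $n\le(n/u_n)^{1/\delta}$ block sizes, so (i) and (a) hold. $\square$

## 4. Sharpness of the bounds

The restrictions on $p_n$ and $|\mathcal K_n|$ are needed even for roots that take only two values.

**Theorem 4.1.** *For every regular rate $a$ there are a real-valued stationary series with $\alpha_X(i)\le a(i)$ for all $i\ge1$, and estimators of $\theta_k=0$ with $\tau_b=\sqrt b$, such that every $J_{b,k}$ is the Bernoulli law with mean $1-e^{-1}$. For these series,*

$$\limsup_{n\to\infty}\ \mathrm{pr}\Big\{\max_{(b,k)\in\mathcal K_n}\rho_L(L_{n,b,k},J_{n,k})\ge e^{-1}\Big\}=1\tag{4.1}$$

*in each of the following situations.*

(i) *The regular rate $a$ is arbitrary, $\mathcal K_n=\{b_n\}\times\{1,\ldots,p_n\}$ with $1\le b_n\le n^{1-\delta}$ for some $\delta>0$, and $\limsup\log p_n/\Lambda(b_n,n)>1$.*

(ii) *All pairs in $\mathcal K_n$ have $u_n/2\le b\le u_n$, where $u_n/n\to0$ and $\limsup\log|\mathcal K_n|/\log(n/u_n)=\infty$, and the regular rate $a$ is suitably chosen.*

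*The same holds with $\hat J_{n,b,k}$ in place of $L_{n,b,k}$, whatever centering is used.*

**Remark 4.1.** With block size one, the theorem shows that both parts of Corollary 2.1 are sharp. With growing block sizes it does the same for Proposition 3.1. If $u_n/n\to0$ and $\limsup\log u_n/\log n=1$, part (ii) applies to the pairs $(b,1)$ with $u_n/2\le b\le u_n$. So the restriction $u_n\le n^{1-\delta}$ in Corollary 3.1 cannot be relaxed.

**Remark 4.2.** We make no claim about the boundary case in which $\limsup\log p_n/\Lambda(b_n,n)=1$. Nor do we determine the threshold for a prescribed rate that is not regular.

**Proof of Theorem 4.1.**

*Step 1: the series.* Choose $x_0\ge2$ such that $r(x_0)\ge100$ and $r(x)/x$ is nonincreasing for $x\ge x_0$. For $x\ge1$ put

$$\psi(x)=r(x_0x)+\sqrt{r(x_0x)},\qquad\varphi(x)=\frac1{\log2}\int_1^x\frac{\psi(y)}y\,\mathrm dy,\qquad Q(x)=e^{-\varphi(x)}.$$

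Then $\psi$ is nondecreasing, $\psi(x)/x$ is nonincreasing, and $\varphi$ is concave. For positive integers $\ell$ and $b$, let

$$q(\ell)=Q(\ell)-Q(\ell+1),\qquad W(b)=\sum_{\ell\ge b}Q(\ell).$$

Since $Q$ decreases and $Q(\ell)\le Q(b)(b/\ell)^2$ for $\ell\ge b$,

$$bQ(2b)\le W(b)\le2bQ(b).\tag{4.2}$$

Give each nonempty finite interval $I$ of integers the mass $q(|I|)$. The intervals containing a given block of $b$ consecutive integers have total mass $W(b)$. Let $\nu$ be the product of this measure with Lebesgue measure on $[0,\infty)$, and let $\zeta$ be a Poisson process with intensity $\nu$. We regard a point $(I,z)$ of $\zeta$ as an interval with label $z$. The labels are almost surely distinct.

Let $X_t$ be the set of labels of the intervals containing $t$. The series $(X_t)$ is stationary. Each $X_t$ is almost surely a locally finite subset of $[0,\infty)$. Such subsets form a standard Borel space, so $X_t$ can be coded by a real number without changing any $\sigma$-field.

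*Step 2: the mixing rate.* Fix $i\ge1$. Let $\mathcal H_-$ be the subspace of $L^2(\nu)$ consisting of the functions of $(I\cap(-\infty,0],z)$ that vanish when this intersection is empty. Define $\mathcal H_+$ in the same way with $[i,\infty)$. We claim that

$$|\langle f,g\rangle|\le a(i)\|f\|\,\|g\|,\qquad f\in\mathcal H_-,\ g\in\mathcal H_+.\tag{4.3}$$

Only the intervals $\{1-v,\ldots,i+v'-1\}$ with $v,v'\ge1$ contribute to the inner product. Such an interval has length $\ell=v+v'+i-1$. On it, $f$ and $g$ take values of the form $f_v(z)$ and $g_{v'}(z)$, and

$$\|f\|^2\ge\int\sum_vQ(v)f_v(z)^2\,\mathrm dz,\qquad\|g\|^2\ge\int\sum_{v'}Q(v')g_{v'}(z)^2\,\mathrm dz.$$

Concavity and monotonicity of $\varphi$ give

$$\sqrt{Q(v)Q(v')}\ge Q(\ell/2)\ge e^{\psi(\ell/2)}Q(\ell),\qquad q(\ell)\le\frac{Q(\ell)\psi(\ell)}{\ell\log2}\le\frac{3Q(\ell)\psi(\ell/2)}\ell.$$

With $y=r(x_0\ell/2)\ge\max\{100,r(i)\}$, it follows that

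$$\frac{q(\ell)}{\sqrt{Q(v)Q(v')}}\le\frac{6ye^{-\sqrt y}e^{-y}}\ell\le\frac{a(i)}{\pi(v+v')}.$$

By Hilbert's inequality, the matrix $(1/(v+v'))_{v,v'\ge1}$ has operator norm at most $\pi$. Applying this for each $z$, and then the Cauchy–Schwarz inequality in $z$, proves (4.3).

We pass to nonlinear functionals as in the Gaussian theorem of Kolmogorov and Rozanov (1960). The Fock space identity (Last and Penrose, 2011, Theorem 1.1) states that square integrable functionals of a Poisson process with $\sigma$-finite intensity satisfy

$$\mathrm{cov}(F(\zeta),G(\zeta))=\sum_{m\ge1}\frac1{m!}\langle T_mF,T_mG\rangle_{L^2(\nu^m)}.$$

Here $T_mF(y_1,\ldots,y_m)=ED_{y_1}\cdots D_{y_m}F(\zeta)$, and $D_yF(\zeta)=F(\zeta+\delta_y)-F(\zeta)$.

Suppose that $F$ is a function of $(X_t)_{t\le0}$. An added point $(I,z)$ affects $F$ only through $(I\cap(-\infty,0],z)$, and has no effect if the intersection is empty. Thus $T_mF\in\mathcal H_-^{\otimes m}$. Likewise $T_mG\in\mathcal H_+^{\otimes m}$ if $G$ is a function of $(X_t)_{t\ge i}$. By (4.3), the product of the orthogonal projections onto $\mathcal H_-$ and $\mathcal H_+$ has norm at most $a(i)$. Its $m$th tensor power has norm at most $a(i)^m\le a(i)$. Summing over $m$ by the Cauchy–Schwarz inequality gives

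$$|\mathrm{cov}(F,G)|\le a(i)\sqrt{\mathrm{var}(F)\,\mathrm{var}(G)}.$$

In particular, $\alpha_X(i)\le a(i)$.

*Step 3: the roots.* Choose pairwise disjoint intervals $B_{b,k}\subset[0,\infty)$ of length $1/W(b)$, for $b,k\ge1$. Let $R_{b,k,t}$ be the indicator that some label in $B_{b,k}$ belongs to all of $X_t,\ldots,X_{t+b-1}$, and set $\hat\theta_{b,k,t}=R_{b,k,t}/\sqrt b$. The number of such labels is Poisson with mean one, so $J_{b,k}$ is the stated Bernoulli law.

Suppose that an interval with label in $B_{b,k}$ contains $\{1,\ldots,n\}$. Then $L_{n,b,k}$ and $\hat J_{n,b,k}$ are point masses. Testing against $\min\{|\cdot-x|,1\}$ shows that the point mass at any $x$ is at distance at least $e^{-1}$ from $J_{n,k}$.

Let $l$ be the smallest block size in $\mathcal K_n$. The number of intervals that contain $\{1,\ldots,n\}$ and have a label in $B_{b,k}$ for some $(b,k)\in\mathcal K_n$ is Poisson. By (4.2), its mean is

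$$\sum_{(b,k)\in\mathcal K_n}\frac{W(n)}{W(b)}\ge\tfrac12|\mathcal K_n|\exp\{-\varphi(2n)+\varphi(l)\}.\tag{4.4}$$

To prove (4.1), it suffices to show that this is unbounded.

In case (i), (2.1) gives

$$\varphi(2n)-\varphi(b_n)\le\Lambda(b_n,n)+O(r(n))+O\big(\sqrt{r(n)}\log n\big)=(1+o(1))\Lambda(b_n,n).$$

So (4.4) tends to infinity along a subsequence.

In case (ii), choose $1=n_0<n_1<\cdots$ such that the differences $\log n_{h+1}-\log n_h$ increase, and $\log|\mathcal K_n|\ge h^2\log(n/u_n)$ at $n=n_h$ for $h\ge1$. Set $r(n_h)=h$ and interpolate linearly in $\log x$. Then $r$ is concave in $\log x$ with $r(1)=0$, so the rate $e^{-r}$ is regular. At $n=n_h$,

$$\varphi(2n)-\varphi(l)\le\psi(2n)\log_2(4n/u_n)=O(h\log(n/u_n))=o(\log|\mathcal K_n|).$$

Again (4.4) is unbounded. $\square$

## 5. Subsampling many empirical and spectral processes

Let $Z_t=(Z_{t,1},Z_{t,2},\ldots)$ be a stationary panel of real time series, whose components may depend on one another. We consider simultaneous versions of the two applications in Politis et al. (1999). In both, $\tau_b=\sqrt b$, and $S$ carries the supremum norm and the ball $\sigma$-field.

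In the first problem we observe $X_{t,k}=h_k(Z_{t,k})$, where the $h_k$ are unknown increasing bijections of the line. The parameter $\theta_k\in D[-\infty,\infty]$ is the marginal distribution function of the $k$th observed series, estimated by the empirical distribution function.

In the second problem the components have finite second moments, and we observe $X_{t,k}=\sigma_kZ_{t,k}$ with unknown $\sigma_k\in(0,1]$. The parameter $\theta_k\in D[0,\pi]$ is the spectral distribution function, estimated by the integrated periodogram.

**Assumption A$_1$.** The component series $(Z_{t,k})_t$, $k\ge1$, have only finitely many different laws. Under each of these laws, the empirical process (in the first problem) or the spectral process (in the second) converges weakly to a limit concentrated on a separable set.

Sufficient conditions for these convergences are collected in Sections 4 and 5 of Politis et al. (1999).

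**Theorem 5.1.** *Let Assumption A$_1$ hold, let $0<\beta<1$, and let $l_n\to\infty$ with $l_n\le n^\beta$. Center at the medians computed from blocks of size $u_n=\lceil n^\beta\log n\rceil$. Suppose that either*

(i) *$\alpha_Z(i)\to0$ and $p_n\le n^C$ for some $C$; or*

(ii) *$\alpha_Z(i)=O(i^{-\gamma})$ for some $\gamma>0$, and*

$$\limsup_{n\to\infty}\frac{\log p_n}{(\log n)^2}<\frac{\gamma(1-\beta^2)}{2\log2}.$$

*Then, in either problem,*

$$\max_{k\le p_n}\ \max_{l_n\le b\le n^\beta}\rho_L(\hat J_{n,b,k},J_{n,k})\to0$$

*in probability.*

**Proof.** The $k$th root is the image of the corresponding root for $(Z_{t,k})_t$ under the map $x\mapsto x\circ h_k^{-1}$ in the first problem, and under $x\mapsto\sigma_k^2x$ in the second. These maps are measurable linear contractions. They do not increase $\rho_L$-distances, covering numbers or norms, so Assumption A$_1$ implies Assumption A.

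We also have $\alpha_X\le\alpha_Z$ and $\max_b\tau_b/\tau_{u_n}\le(\log n)^{-1/2}$, and there are at most $np_n$ pairs $(b,k)$. In case (ii), $\Lambda(u_n,n)\sim\gamma(1-\beta^2)(\log n)^2/(2\log2)$. The result now follows from Theorem 3.1(b). $\square$

**Remark 5.1.** The theorem gives simultaneous estimates of the $p_n$ individual sampling laws. It makes no assertion about the joint law of the $p_n$ roots.
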